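# Conformal Cascades: Safe Autonomous Decisions Without a Known Fallback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present *conformal cascades*, controllers that keep the risk of autonomous decisions low when no setting of their parameters is known to be safe. The conformal controller of Lekeufack et al. achieves excess risk $O(1/T)$ on adversarial data, provided that a whole half-line of its scalar parameter is permanently safe. We obtain the same rate, on every time interval, when the safe parameters form only a small cube in $\mathbb R^d$ that is hidden and moving. The controller is deterministic and sees only its realized losses. We identify the critical speed of the cube beyond which deterministic risk control is impossible: exactly in one dimension, and within a factor $1/(1-\varepsilon)$ in every dimension, where $\varepsilon$ is the target risk. We also remove all tuning, handle conflicting risks, and give a utility guarantee.

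## I. Introduction

Robots that plan around predicted pedestrians, factories that set the pace of a line, and systems that trade on forecasts all have parameters governing how boldly they act. Good values depend on the errors of a learned model, so they must be found during deployment.

Conformal Decision Theory [1] does this with the rule $\lambda_{t+1}=\lambda_t+\eta(\varepsilon-\ell_t)$, where $\ell_t\in[0,1]$ is the realized loss. Its main theorem assumes *eventual safety*: any $K$ consecutive decisions with $\lambda_t\le\lambda^{\rm safe}$ have average loss at most $\varepsilon^{\rm safe}\le\varepsilon$. It concludes that the average loss up to time $T$ is at most
$$\varepsilon+\frac{(\lambda_1-\lambda^{\rm safe})/\eta+K}{T}.$$
The assumption says that enough caution always works. Yet caution can be harmful. In the navigation experiment of [1], pedestrians walk into a robot that has stopped. With several parameters or conflicting risks, there may be no safe direction at all. Can the guarantee survive if we know only that some small region, somewhere, is safe for now?

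We show that it can. The construction rests on one idea:

> *chain conformal controllers like the **digits of an odometer**, and let every digit **run backwards** as fast as the safe region can move.*

We make three contributions.

- **A stronger risk theorem.** We replace the safe half-line by an unknown cube of side $w$ moving at speed $v$. The excess risk is $O(1/|I|)$ on every interval $I$ whenever $v$ is at most an explicit speed $v^*$ (Theorem 1). The bound of [1] follows as a special case, with a smaller constant.
- **A sharp threshold.** No deterministic controller tolerates a speed above $v^*$ when $d=1$ and $w<1/5$. In any dimension, none tolerates more than $v^*/(1-\varepsilon)$ when $1/w$ is an integer. For small $\varepsilon$, randomization gains at most a factor of about two (Theorem 2).
- **Extensions.** One untuned controller handles every speed below $v^*$ (Theorem 3). Any number of risks can be controlled while utility is learned (Theorem 4). For decisions arranged on an arbitrary graph, we find the threshold up to polylogarithmic factors (Theorem 5).

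These results make distribution-free risk control available to systems for which nobody can certify a backup policy.

## II. Related Work

**Online Risk Control.** The update of [1] descends from adaptive conformal inference [2] and its extensions [3, 4]. We keep their proof strategy of telescoping the update and bounding the iterate. Recent work applies it to AI oversight [5] and tail risks [6]. Gradient equilibrium [7, 8] treats vector parameters under a restorative condition, which again supplies a known direction of recovery. Zhang et al. [9] replace that condition by Blackwell-type characterizations, for a known payoff function and observed outcomes. Non-monotone losses are treated in the batch setting in [10].

The closest recent work is that of Yeh et al. [11]. They assume that one fixed decision is safe in every round, and that losses are either convex with subgradient feedback or monotone and fully observed. They obtain sublinear decision regret and excess risk $\tilde O(T^{-1/2})$, or zero excess for convex losses with a known margin. We need no fixed safe decision, no shape constraint and no counterfactual feedback. Our utility benchmark differs from theirs, so the two regret bounds are not comparable.

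**Bandits, Switching Control & Search.** Satisficing bandits [12, 13] pursue a threshold under stochastic rewards. For adversarial losses, one could run the tracking algorithm Exp3.S [14] on a grid. For $K=1$ and fixed $d$, its regret bound charges $\tilde O(\sqrt{v\,w^{-d-1}})$ per round for the motion, with a $T^{-1/2}$ transient, in expectation. We pay $O(v\,w^{-d})$ with a $1/T$ transient, on every path.

Sweeping through controllers until the data stop refuting one is the idea behind universal and unfalsified control [15, 16]. Isoperimetry is an established tool for showing that an invisible evader escapes a search [17, 18]. We borrow both ideas. To our knowledge, the cascade and the critical speed for risk control are new.

## III. Conformal Decision Theory Without a Fallback

At time $t$ the agent holds decision functions $D_t^\lambda$ indexed by
$$\lambda\in\Lambda:=[0,1]^{d-1}\times(-\infty,1].$$
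The last coordinate is unbounded only so that the setting of [1] is included. The agent chooses $\lambda_t=(\lambda_{t,1},\dots,\lambda_{t,d})$, acts on an input $x_t$, and observes the loss $\ell_t=\mathcal L(D_t^{\lambda_t}(x_t),y_t)\in[0,1]$. Inputs and targets $y_t$ may depend arbitrarily on the agent's decisions. The losses of other decisions are never revealed.

For an interval $I$ of times, write $\hat R_I=|I|^{-1}\sum_{t\in I}\ell_t$, and let $\hat R_T=\hat R_{[1,T]}$. Given $\varepsilon\in(0,1)$, we seek a controller for which
$$\hat R_I\le\varepsilon+C/|I|\qquad\text{for every interval } I,$$
with $C$ independent of the horizon.

## IV. Theory & Conformal Cascade Algorithm

We first weaken eventual safety, then give a controller that works under the weaker condition, and then show that it is essentially optimal.

**Definition 1 (Safe Tube).** A *tube* of width $w>0$ and speed $v\ge0$ is a sequence of cubes $S_t=c_t+[0,w)^d\subseteq\Lambda$ with $\|c_{t+1}-c_t\|_\infty\le v$. A *stay* is an interval $I$ with $\lambda_t\in S_t$ for all $t\in I$. For real $K\ge1$ and $\varepsilon_0\in[0,1)$, the tube is *$(K,\varepsilon_0)$-safe* if every stay satisfies
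$$\sum_{t\in I}(\ell_t-\varepsilon_0)\le(K-1)(1-\varepsilon_0).\tag{1}$$

In words, an agent inside the tube incurs risk $\varepsilon_0$, apart from a recovery cost worth $K-1$ bad rounds. Nothing is assumed outside the tube, and the tube may be chosen in hindsight.

Condition (1) holds whenever all stays of length $K$ have average loss at most $\varepsilon_0$: cut a stay into blocks of length $K$, leaving at most $K-1$ rounds. Hence, under the assumption of [1], every tube below $\lambda^{\rm safe}$ is $(K,\varepsilon^{\rm safe})$-safe.

A tube remains safe if we decrease $w$ or increase $K$ or $\varepsilon_0$. For $\varepsilon_0$, note that (1) is automatic when $|I|\le K-1$, and otherwise its left side decreases faster than its right side.

Throughout, put
$$\kappa=K(1-\varepsilon_0),\qquad N=\sum_{i=1}^d w^{-i},\qquad v^*=\frac{\varepsilon-\varepsilon_0}{\kappa N}.$$

**Theorem 1 (Conformal Cascade).** *Start at $\lambda_1=(1,\dots,1)$. After round $t$, set $b_{t,0}=(\ell_t-\varepsilon_0)/\kappa$, and for $i=1,\dots,d$ in turn compute*
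$$\begin{aligned}
z_{t,i}&=\min\{1,\ \lambda_{t,i}+v-w\,b_{t,i-1}\},\\
b_{t,i}&=\mathbf 1\{i<d\text{ and }z_{t,i}<0\},\\
\lambda_{t+1,i}&=z_{t,i}+b_{t,i}.
\end{aligned}\tag{2}$$
*If a $(K,\varepsilon_0)$-safe tube of width $w$ and speed $v$ exists, then every interval $I=[s,t]$ satisfies*
$$\hat R_I\le\varepsilon_0+\kappa Nv+\frac{\kappa\,(N-w^{-d}c_{t+1,d})}{|I|}.$$
*In particular, if the tube lies in $[0,1]^d$ and $v\le v^*$, then $\hat R_I\le\varepsilon+\kappa N/|I|$.*

Each coordinate is a conformal controller. The first responds to the loss. When a coordinate other than the last drops below zero, it wraps around, and this event is the loss fed to the next coordinate.

To recover [1], take $d=1$ and translate so that $\lambda^{\rm safe}\le\lambda_1=1$. Choose $\varepsilon_0=\varepsilon$, $v=0$, $w=\eta\kappa$ and $c_t=\lambda^{\rm safe}-w$. Then (2) is the rule of [1], capped at its initial value, and
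$$\hat R_I\le\varepsilon+\frac{(\lambda_1-\lambda^{\rm safe})/\eta+K(1-\varepsilon)}{|I|}.$$
This holds on all intervals and uses the safety of only a bounded part of the half-line.

*Proof of Theorem 1.* By (1), the *drive* $b_{t,0}$ satisfies
$$b_{t,0}\le\frac1K\ \text{ for all }t,\qquad \sum_{t\in I}b_{t,0}\le1-\frac1K\ \text{ for every stay }I.\tag{3}$$
If $d\ge2$ then $w\le1$, so the first $d-1$ coordinates remain in $[0,1]$. Define
$$\Phi_t=\sum_{i=1}^d w^{-i}(1-\lambda_{t,i})\ge0.$$
The update gives $\lambda_{t,i}-\lambda_{t+1,i}\ge w b_{t,i-1}-b_{t,i}-v$. Multiply by $w^{-i}$ and sum over $i$. The wrap terms cancel and $b_{t,d}=0$, so
$$b_{t,0}\le Nv+\Phi_{t+1}-\Phi_t.\tag{4}$$
Summing over $I$ yields $\hat R_I\le\varepsilon_0+\kappa Nv+\kappa\Phi_{t+1}/|I|$. Finally, Lemma 1.1 below gives $\Phi_{t+1}\le N-w^{-d}c_{t+1,d}$. ∎

**Lemma 1.1.** *Run (2) with any drive that satisfies (3) for a tube of width $w$ and speed $v$. Then $\lambda_{t,d}\ge c_{t,d}$ for all $t$.*

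*Proof.* Let $e_{t,i}=\lambda_{t,i}-c_{t,i}$. Call coordinate $i$ *aligned* at time $t$ if $0\le e_{t,i}<w$. Call coordinate $1$ *ready* if $e_{t,1}\ge w-w/K$, and call coordinate $i\ge2$ *ready* if $e_{t,i}\ge0$. Since $c_{t,i}\le1-w$, all coordinates are ready at time $1$. We use two facts.

**(A)** *If $i\ge1$ and $b_{t,i}=1$, then coordinates $1,\dots,i$ are ready at time $t+1$.* A coordinate $j\ge2$ can wrap only if coordinate $j-1$ does, so all of $1,\dots,i$ wrap. Therefore $\lambda_{t+1,1}\ge1-w/K$ and $\lambda_{t+1,j}\ge1-w$ for $j\le i$.

**(B)** *If $e_{t,i}\ge wb_{t,i-1}$, then $b_{t,i}=0$ and*
$$e_{t+1,i}\ge\min\{w,\ e_{t,i}-wb_{t,i-1}\}\ge0.$$
Indeed, $c_{t+1,i}\le\min\{1-w,\ c_{t,i}+v\}$, so $z_{t,i}-c_{t+1,i}$ is at least the displayed minimum. For $i<d$ we have $c_{t+1,i}\ge0$, so there is no wrap.

The lemma follows from (B) and the case $i=d$, $s=1$ of the next claim.

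*Claim.* Suppose that coordinates $1,\dots,i$ are ready at time $s$, and that coordinates $i+1,\dots,d$ are aligned throughout $[s,t]$. Then $e_{r,i}\ge wb_{r,i-1}$ for all $r\in[s,t]$.

We induct on $i$, and for fixed $i$ on $r$. By induction, (B) applies to coordinate $i$ at all times in $[s,r)$, so $e_{k,i}\ge0$ for $k\in[s,r]$. If $e_{r,i}\ge w$, we are done because $b_{r,i-1}\le1$. Otherwise, let $[u,r]$ be the longest subinterval of $[s,r]$ ending at $r$ on which coordinate $i$ is aligned. Then either $u=s$ or $e_{u-1,i}\ge w>e_{u,i}$.

Suppose $i=1$. Then $[u,r]$ is a stay. Coordinate $1$ is ready at time $u$, by hypothesis if $u=s$ and by (B) otherwise. For $u\le k<r$ we have $e_{k+1,1}<w$, so (B) gives $e_{k+1,1}\ge e_{k,1}-wb_{k,0}$. By (3),
$$e_{r,1}-wb_{r,0}\ge w-\frac wK-w\sum_{k=u}^r b_{k,0}\ge0.$$

Suppose $i\ge2$. If $u>s$, then (B) forces $b_{u-1,i-1}=1$. Thus coordinates $1,\dots,i-1$ are ready at time $u$, by (A) or by hypothesis. The claim for $i-1$ applies on $[u,r]$, and (B) gives $b_{r,i-1}=0$. Since $e_{r,i}\ge0$, the induction is complete. ∎

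**Remark 1 (Detecting a wrong model).** Say that a cascade *fails* at the first round $t$ with $\lambda_{t+1,d}<0$. By Lemma 1.1, this cannot happen if (3) holds for a tube in $[0,1]^d$. Before failure, $\Phi_t\le N$. So by (4), any drive with $b_{t,0}\le1$ satisfies
$$\sum_{t\in I}b_{t,0}\le Nv|I|+N+1\tag{5}$$
on every interval up to and including the failing round, whether or not a safe tube exists.

**Remark 2 (Noise).** Suppose (1) holds only for the conditional means $\bar\ell_t$ of the losses. Fix $0<\xi<1-\varepsilon_0$. By Hoeffding's lemma, $\exp\{8\xi\sum_{r=s}^t(\ell_r-\bar\ell_r-\xi)\}$ is a supermartingale in $t$. Apply Ville's inequality and a union bound over $s\le T$. With probability at least $1-\alpha$, the tube is then $(K',\varepsilon_0+\xi)$-safe up to time $T$, where
$$K'=1+\frac{(K-1)(1-\varepsilon_0)+\log(T/\alpha)/(8\xi)}{1-\varepsilon_0-\xi}.$$

### The Critical Speed

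From now on, all tubes lie in $[0,1]^d$. Define the normalized excess risk and the normalized speed by
$$X_T=\frac{\hat R_T-\varepsilon_0}{1-\varepsilon_0},\qquad \tau=KNv.$$
Theorem 1 says that $X_T\le\tau+KN/T$. Both terms are necessary, even for controllers that know $K,\varepsilon_0,w$ and $v$.

**Theorem 2 (Lower Bounds).** *Let $K$ be an integer and $v>0$. Fix a deterministic controller and a horizon $T$. Each bound below holds in some environment that has a $(K,\varepsilon_0)$-safe tube of width $w$ and speed $v$.*

*(a) If $w<1/5$, then $X_T\ge\min\{1,\ Kv(1-w)^{d-1}w^{-d}\}$.*

*(b) If $1/w\ge2$ is an integer, then*
$$X_T\ge\max\Big\{\frac{\tau}{1+\tau},\ \min\Big\{1,\ \frac{(1-w)KN}{T}\Big\}\Big\}.$$

*For randomized controllers, (b) holds for $\mathbb E X_T$ with the right side halved.*

The second entry in (a) equals $\tau$ when $d=1$, and it is always at least $(1-w)^d\tau$. A guarantee $\hat R_T\le\varepsilon+o(1)$, uniform over environments, means $X_T\le q+o(1)$, where $q=KNv^*\le\varepsilon$. This gives the following limits on the speed, all to be compared with the sufficient condition $v\le v^*$.

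| Controllers | Case | Necessary condition |
|---|---|---|
| Deterministic | (a), $d=1$ | $v\le v^*$ |
| Deterministic | (a), any $d$ | $v\le v^*/(1-w)^d$ |
| Deterministic | (b), any $d$ | $v\le v^*/(1-\varepsilon)$ |
| Randomized | (b), any $d$, $\varepsilon<1/2$ | $v\le2v^*/(1-2\varepsilon)$ |

*Proof of Theorem 2.* Both parts use the same kind of environment. Inputs are constant. Fix a tube and a set of *test times* at least $K$ apart. A test at time $t$ *trips* if $\lambda_t\notin S_t$, and then rounds $t,\dots,t+K-1$ have loss $1$. All other rounds have loss $\varepsilon_0$.

A stay contains no tripped test, so at most $K-1$ of its rounds have loss $1$. The tube is therefore safe for every sequence of decisions, and $X_T$ is the fraction of rounds with loss $1$. Let $\bar\lambda_t$ be the decisions that the controller makes when fed the losses of a run in which every test trips. This run is realized by any tube that avoids $\bar\lambda_t$ at all test times.

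*(a)* Let $\mu$ be the uniform probability measure on the set of corners $Q=[0,1-w]^d$. Put
$$\delta=\frac v{1-w},\qquad a=\Big(\frac w{1-w}\Big)^d<\frac14,\qquad\theta=\min\Big\{\frac1K,\frac\delta a\Big\}.$$
Place tests at $t_j=\lfloor(j-1)/\theta\rfloor+1$ for $j\ge1$. They are at least $K$ apart, and $\lceil\theta t\rceil$ of them occur by time $t$.

Set $A_0=Q$. Let $A_t$ be $(A_{t-1}+[-v,v]^d)\cap Q$, except that at a test time we delete all $c$ with $\bar\lambda_t\in c+[0,w)^d$. Each $A_t$ is a finite union of boxes, and each deletion removes measure at most $a$. We claim that
$$\mu(A_t)\ge p_t:=\tfrac12+a(\theta t-\lceil\theta t\rceil)>\tfrac14.$$
Assume this at time $t-1$. By Lemma 2.1 below, rescaled to $Q$, the enlarged set has measure at least $\min\{p_{t-1}+\delta,3/4\}\ge p_{t-1}+a\theta$. Subtracting $a$ at a test time gives $p_t$.

Thus $A_T$ is nonempty. Tracing one of its points backwards gives a tube for which every test up to time $T$ trips. With $j=\lceil\theta T\rceil$, the number of rounds with loss $1$ is
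$$K(j-1)+\min\{K,\ T-t_j+1\}\ge K\theta T.$$
Here we used $j\ge\theta T$ and $T-t_j+1\ge T-(j-1)/\theta\ge K\theta T-K(j-1)$. Hence $X_T\ge K\theta$, which is (a).

*(b)* Partition $[0,1)^d$ into $M=w^{-d}$ cells of side $w$. Alternate test phases and pauses, starting with a test phase. A test phase has $M-1$ tests spaced $K$ apart, and it lasts $L=K(M-1)=(1-w)KN$ rounds. The tube rests in one cell during it. A pause lasts $\lceil(1-w)/v\rceil-1\le L/\tau$ rounds, which lets the tube reach any cell by the next test phase.

In each test phase, the $M-1$ tested points miss some cell. Put the tube there, so that all tests trip. The fraction of $[1,T]$ covered by test phases is at least $L/(L+L/\tau)=\tau/(1+\tau)$. It is also at least $\min\{1,L/T\}$.

Against a randomized controller, choose the cells independently and uniformly. Condition on the controller's random seed and on the history before a test phase. The first $j$ tests then all trip with probability at least $1-j/M$. These numbers decrease in $j$ and have average $1/2$ over $j=1,\dots,M-1$. So, in expectation, at least half of every initial segment of a test phase has loss $1$. Some fixed choice of cells does at least as well as this average. ∎

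**Lemma 2.1.** *Let $A\subseteq[0,1]^d$ be a finite union of axis-parallel boxes with $\operatorname{vol}A>1/4$. Then $A^{+\delta}:=(A+[-\delta,\delta]^d)\cap[0,1]^d$ has volume at least $\min\{\operatorname{vol}A+\delta,\ 3/4\}$.*

*Proof.* Bollobás and Leader [19] prove that at least $k^{d-1}$ edges of the grid $\{1,\dots,k\}^d$ leave any vertex set of size between $k^d/4$ and $3k^d/4$. Apply this to the points of a fine grid lying in a finite union of nondegenerate boxes, and let $k\to\infty$. If the union has volume in $(1/4,3/4)$, its boundary inside the open cube has area at least $1$.

The function $f(r)=\operatorname{vol}A^{+r}$ is continuous, nondecreasing and piecewise polynomial. For all but finitely many $r>0$, its derivative is this boundary area for $A^{+r}$. Hence $f'\ge1$ almost everywhere until $f$ reaches $3/4$. ∎

### Cascades Without Tuning

Because failure is observable and its cost is bounded, we can search over the parameters. We order the guesses as in Levin's universal search [20].

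**Theorem 3.** *There is a deterministic controller, depending only on $d$ and $\varepsilon$, with the following property. Suppose a $(K,\varepsilon_0)$-safe tube of width $w$ and speed $v$ exists, where $\varepsilon_0\le\varepsilon$ and $v\le2^{-3/m}v^*$ for some integer $m\ge1$. Then every interval satisfies*
$$\hat R_I\le\varepsilon+\frac{C_0\,m^8\,KN\log^6(2KN/\gamma)}{|I|}.$$
*Here $C_0$ is an absolute constant, $\gamma=\varepsilon-\varepsilon_0$ if $v>0$, and $\gamma=1$ if $v=0$.*

*Proof.* A *guess* is a tuple of integers $\theta=(m,j,k,l)$ with $m\ge1$ and $j,k,l\ge0$. It specifies
$$\hat K=2^{j/m},\qquad \hat w=2^{-k/(md)},\qquad \hat\varepsilon_0=\varepsilon-\varepsilon2^{-l/m}\mathbf 1\{l\ge1\}.$$
Let $\hat N$ and $\hat v$ be the corresponding values of $N$ and $v^*$. Put
$$C_\theta=\hat K(\hat N+1),\qquad \pi_\theta=[(m+2)(j+2)(k+2)(l+2)]^{-2},$$
so that $\sum_\theta\pi_\theta\le1$. Only finitely many ratios $C_\theta/\pi_\theta$ lie below any bound. Run the cascades in nondecreasing order of this ratio, each until it fails.

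By (5), $\sum(\ell_t-\varepsilon)\le C_\theta$ on any interval within the run of $\theta$. If some guess $\theta^\circ$ cannot fail, then every guess that is used has $C_\theta\le\pi_\theta C_{\theta^\circ}/\pi_{\theta^\circ}$. The total excess on any interval is therefore at most $C_{\theta^\circ}/\pi_{\theta^\circ}$.

To find $\theta^\circ$, take the given $m$ and the least $j,k$ with $\hat K\ge K$ and $\hat w\le w$. Then $\hat K\le2^{1/m}K$ and $\hat N\le2^{1/m}N$. If $v=0$, take $l=0$. Otherwise take the least $l\ge1$ with $\hat\varepsilon_0\ge\varepsilon_0$. Then $\varepsilon-\hat\varepsilon_0\ge2^{-1/m}\gamma$, so $\hat v\ge2^{-3/m}v^*\ge v$.

In both cases $c_t+[0,\hat w)^d$ is a safe tube for the guess, which therefore cannot fail. Finally, $C_{\theta^\circ}\le8KN$, and $j+2$, $k+2$, $l+2$ are each $O(m\log(2KN/\gamma))$. ∎

### Several Risks & Utility

Lekeufack et al. close by asking for guarantees on utility. Suppose the agent observes finitely many losses $\ell_t^{(j)}\in[0,1]$ and a utility $V_t\in[0,1]$. Say that a tube *sustains* the level $V^*\in[0,1]$ if $\sum_{t\in I}(V^*-V_t)\le K-1$ on every stay.

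**Theorem 4.** *Suppose a tube of width $w$ and speed $v$ is $(K,\varepsilon_0)$-safe for every loss and sustains $V^*$. Put $C=K(N+1)$, and assume that $\delta_0:=(\varepsilon-\varepsilon_0-\tau)/2>0$. A deterministic controller that knows $K,\varepsilon_0,w,v$, but neither the tube nor $V^*$, achieves for all $j$ and $T$*
$$\hat R_T^{(j)}\le\varepsilon+\frac{C(1+1/\delta_0)}T,\qquad
\frac1T\sum_{t=1}^TV_t\ge V^*-\tau-\frac{3C(1+1/\delta_0+20\log_2T)}T.$$

The bounds do not depend on the number of risks. When $v=0$, the regret against the best sustained level is logarithmic.

*Proof.* Consider signals $g_t^{(j)}\le1$. Drive a cascade by $b_{t,0}=(\Gamma_t-\Gamma_{t-1})/K$, where $\Gamma_t=\max_j\sum_{s\le t}g_s^{(j)}$ and the sums begin at the start of the run. Over any interval, $\Gamma$ increases by at most the largest of the signal sums. So if every signal sums to at most $K-1$ on stays, then (3) holds and the cascade cannot fail. In any case, (5) shows that every signal sums to at most $\tau n+C$ over the first $n$ rounds of the run.

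The controller works in phases, starting with $h=1$ and $\delta=\delta_0$. Each phase runs a fresh cascade on the signals $\ell_t^{(j)}-\varepsilon_0$ and $h-\delta-V_t$.

- If the cascade survives $\lceil C/\delta\rceil$ rounds, the phase *succeeds* and $\delta$ is halved.
- If it fails, we set $h\leftarrow h-\delta$ and then $\delta\leftarrow\min\{2\delta,\delta_0\}$.

Failure implies $h-\delta>V^*$. Hence $\Delta:=h-V^*$ is nonnegative and nonincreasing, and it is positive after a failure.

Let $n_s$ and $n_f$ count successes and failures by time $T$. At most $1/\delta_0$ failures occur at $\delta=\delta_0$, and every other failure undoes a halving. Thus $n_f\le n_s+1/\delta_0$. Also $n_s\le T\delta_0/C$. Summing over the at most $n_s+n_f+1$ phases,
$$\sum_{t\le T}(\ell_t^{(j)}-\varepsilon_0)\le(\tau+2\delta_0)T+C(1+1/\delta_0),$$
which is the risk bound.

For utility, the first $n$ rounds of a phase satisfy
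$$\sum(V^*-\tau-V_t)\le C+n(\delta-\Delta).$$
This is at most $3C$ in every phase. It is at most $-3C$ for a completed successful phase with $\Delta\ge5\delta$. Call the other successes *close*, and let $n_c$ count them. The sum over all phases is at most
$$3C(n_f+n_c+1)-3C(n_s-n_c)\le3C(2n_c+1+1/\delta_0).$$

Between two successes at the same $\delta$ there is a failure at $\delta/2$, which lowers $\Delta$ by $\delta/2$. So each value of $\delta$ has at most ten close successes. A success at $\delta=2^{-k}\delta_0$ requires $2^k\le T\delta_0/C\le T/4$. Hence $n_c\le10\log_2T$. ∎

### Arbitrary Libraries of Decisions

Now let the decisions be the $n\ge2$ vertices of a connected graph. A tube is a single vertex that moves along edges, with moves at least $H$ rounds apart. Safety is still defined by (1).

The *bandwidth* $\beta$ is the minimum, over bijections $f$ from the vertices to $\{1,\dots,n\}$, of the largest difference $|f(y)-f(y')|$ across an edge. The *local density* is $\rho=\max_{y,\,r\ge1}(|B(y,r)|-1)/(2r)$, where $B(y,r)$ is the ball of radius $r$.

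**Theorem 5.** *Let $K$ and $H$ be positive integers. Some deterministic controller has $X_T\le(2\beta+2)K/H+4Kn/T$ whenever a safe tube exists. Every controller has $\mathbb EX_T\ge K\rho/(2H+2K\rho)$ in some environment with a safe tube.*

Feige [21] proved that $\beta=O(\rho\log^4n)$ for every graph. So for $\varepsilon_0<\varepsilon\le1/4$, the least $H$ that permits risk control is determined within a factor $O(\log^4n)$.

*Proof.* For the lower bound, repeat the proof of Theorem 2(b). Use the vertices of a maximizing ball as cells, and use pauses of $2rH$ rounds.

For the upper bound, take an optimal $f$ and give vertex $y$ the two slots $2f(y)$ and $2f(y)+2\beta+1$. Start a pointer at $p=1$ and play the vertex in slot $p$, or any vertex if the slot is empty. Advance $p$ by one as soon as the sum of $\ell_t-\varepsilon_0$ over the current visit exceeds $(K-1)(1-\varepsilon_0)$. After each epoch of $H$ rounds, set $p\leftarrow\max\{1,p-2\beta-1\}$ and begin a new visit. Each visit contributes at most $\kappa$ to $\sum(\ell_t-\varepsilon_0)$.

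We claim that each epoch starts with $p\le2f(y)$, where $y$ is the safe vertex of the preceding round (of round $1$, for the first epoch). While $y$ remains safe, the pointer cannot pass slot $2f(y)$. The tube moves at most once in the epoch, say to $y'$. At that moment $p<2f(y')+2\beta+1$, so the pointer cannot pass that slot afterwards. The reset then restores the claim.

Thus $p\le2n+2\beta+1$ always. Counting advances and epochs, there are at most $(2\beta+2)T/H+4n$ visits by time $T$. ∎

## V. Example

The following navigation problem is an analytic illustration. We report no experiments.

**Decision Function & Parameterization.** A planner has two parameters in $[0,1]$, one for clearance and one for speed.

**Loss Function.** The loss measures proximity to pedestrians, and it may be large both for a reckless robot and for a frozen one. Suppose that a square of side $w=0.2$, drifting with the density of the crowd, is safe with $K=5$ and $\varepsilon_0=0.02$. The target is $\varepsilon=0.05$.

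**Results.** Applying the rule of [1] to both coordinates, with equal steps from $(1,1)$, never leaves the diagonal. If the square is $[0,0.2)\times[0.8,1)$, that controller can have risk $1$ forever.

For the cascade, $\kappa N=147$. It guarantees $\hat R_I\le0.05+147/|I|$ for every motion of the square with speed up to $2.04\times10^{-4}$ per round. By Theorem 2(b), no deterministic controller can guarantee long-run risk $0.05$ at speed $2.11\times10^{-4}$.

## VI. Discussion & Conclusion

The $O(1/T)$ guarantee of Conformal Decision Theory does not depend on having a known fallback, a safe direction, or any decision that stays safe forever. A hidden safe region suffices if it moves no faster than $v^*$, and this speed is essentially the limit.

Some gaps remain. For $d\ge2$ the threshold is exact only in the limit $w\to0$ or $\varepsilon\to0$. The exact benefit of randomization is open, and we do not claim that the logarithmic factors in Theorems 3–5 are optimal. As in [1], the guarantees concern average loss and allow individual unsafe decisions. Finally, Theorem 2 shows that the factor $w^{-d}$ is unavoidable in general. Finding structure under which it becomes polynomial in $d$, while keeping a deterministic $O(1/T)$ bound from realized losses alone, is a natural next step.
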